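# HOW MANY DIMENSIONS DO RELAXED ENTAILMENT CONES NEED? DEPTH TIMES ORDER DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $(0,\delta_q)$ cones of Anonymous (2026) are hyperbolic entailment cones that may violate transitivity within a budget $\delta$. We ask how many dimensions such cones need to represent a hierarchy without error, and whether a larger or better-shaped budget saves dimensions. We determine the answer up to a constant factor for hierarchies of depth $L$ and order dimension $k\ge8$. First, every continuous aperture that needs a nonzero budget, however small, embeds all these hierarchies in dimension $(k+2)L$, whatever their number of nodes. For the original cones, no finite dimension is sufficient once $L\ge5$. Second, some of these hierarchies require dimension $(\lfloor k/2\rfloor-3)L$, even if every node chooses its own aperture. Hence the worst-case dimension is $\Theta(kL)$ for all relaxed cones, whereas Euclidean order embeddings need only $k$. The lower bound is out of reach of counting and sign-rank arguments. We prove it by showing that different levels of the hierarchy must occupy nearly orthogonal subspaces.

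## 1 INTRODUCTION

Entailment cones (Ganea et al., 2018) represent a hierarchy by placing each node at a point of hyperbolic space and its descendants in a cone at that point. A main reason for using hyperbolic space is that depth appears to be free, since trees of any depth fit in the hyperbolic plane (Sarkar, 2011). In many hierarchies, however, a node has several parents.

Anonymous (2026) recently introduced **$(\varepsilon,\delta)$-transitivity**, under which a budget $\delta$ controls the violations of transitivity. Their $(0,\delta_q)$ cones improve most on the original $(\varepsilon,0)$ cones when the hierarchy is deep and many nodes have several parents. Their theory compares cones by capacity, an integral of the aperture, which does not say which hierarchies fit in a given dimension. We therefore ask what the budget buys in *embedding dimension*.

We describe a hierarchy by its depth $L$ and its order dimension $k$. The latter is the least number of numerical attributes whose coordinatewise comparison gives the hierarchy. Table 1 summarizes the answer.

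Table 1: Dimension needed to embed all finite hierarchies of order dimension at most $k$ and depth at most $L$ without error ($k\ge8$, $L\ge5$). Bold: this paper.

| Model | Dimension |
|---|---|
| Order embeddings (Vendrov et al., 2016) | $k$ |
| Inner products, two vectors per node | at most $k+1$ |
| $(\varepsilon,0)$ cones (Suzuki et al., 2019; Meyer, 2026) | $\infty$ |
| Any relaxed cones, including all $(0,\delta_q)$ cones | **at most $(k+2)L$** |
| Any cones, even with a free aperture at each node | **at least $(\lfloor k/2\rfloor-3)L$** |

The upper bound (§3) shows that an arbitrarily small budget makes every finite hierarchy representable, in a dimension that does not grow with the number of nodes. The lower bound (§4) shows that no redesign of the aperture improves this dimension by more than a constant factor. In particular, entailment cones pay linearly for depth in the worst case.

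## 2 BACKGROUND

### 2.1 Related work

Suzuki et al. (2019) identified the order of the $(\varepsilon,0)$ cones with the containment of disks on a sphere. The finite hierarchies that these cones represent are therefore *sphere orders*, that is, containment orders of Euclidean balls. Felsner et al. (1999) proved that some finite hierarchy of order dimension 3 is not a sphere order in any dimension. Meyer (2026) proved the same for the 62 nonempty proper subsets of a six-element set, which have depth 5 and order dimension 6. These obstructions do not extend to relaxed cones, which represent both examples by Corollary 3.3.

With separate vectors for the roles of ancestor and descendant, the optimal dimension is essentially the sign rank of the relation (Bhattacharjee & Dasgupta, 2020). Gokhale et al. (2026) bound this dimension in terms of treewidth and cross-edges. Lower bounds in this area come from sign rank or from counting sign patterns (Alon & Scheinerman, 1988). These methods cannot detect a factor $L$ in our problem. Indeed, hierarchies of order dimension $k$ have sign rank at most $k+1$, and there are at most $(N!)^k$ of them on $N$ labeled nodes. Nguyen et al. (2026) obtain a bound linear in the depth by *assuming* orthogonality between parents and child–parent differences. We derive orthogonality from the correctness of the predictions alone.

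Several of our tools are adapted from earlier work. Encoding a graph by perturbing a positive definite Gram matrix is classical (Frankl & Maehara, 1988). Applying the product Ramsey theorem to geometric representations of grids follows Felsner et al. (1999). Lemma D.1 is a form of the lexicographic phenomenon of Fishburn & Graham (1993). Lemma D.3 is a grid version of results on sequences by Bukh & Matoušek (2014) and Pór (2018), and Lemma E.1 uses the idea of the inequality of Abhyankar (1956). We prove these lemmas in the forms that we need.

### 2.2 Hierarchies and entailment cones

**Hierarchies** A hierarchy is a finite strict partial order, where $x\prec y$ means that $x$ is an ancestor of $y$. Its **depth** is the largest number of nodes in a chain. Its **order dimension** is the least $k$ for which it is isomorphic to a subset of $\mathbb Z^k$ with the coordinatewise order. We write $[m]:=\{1,\dots,m\}$.

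**Cones** Let $x\in\mathbb H^d$ be at distance $t>0$ from the origin $O$, and let $r=\tanh(t/2)$ be its Poincaré radius. For $\psi\in[0,\pi/2]$, the cone $\mathfrak S_x^\psi$ is the union of the geodesic rays from $x$ that make an angle of at most $\psi$ with the outward direction. Set

$$h:=\frac{r}{1-r^2}\sin\psi=\frac12\sinh t\,\sin\psi .\tag{1}$$

Suppose that $\psi$ is a continuous function of $r$ on an interval. Transitivity corresponds to $h$ being non-increasing, and $(\varepsilon,\delta)$-transitivity asks this only of $h+\delta$ (Ganea et al., 2018; Anonymous, 2026). We call the cones **relaxed** if $h(r_1)<h(r_2)$ for some $r_1<r_2$, that is, if they need a nonzero budget.

The $(\varepsilon,0)$ cones have $h\equiv K$. For the $(0,\delta_q)$ cones, $h$ rises from $0$ to $K$, so they are relaxed for all $K>0$ and $1\le q\le\infty$.

**Definition 2.1** (Exact embedding)**.** An **exact embedding** of a hierarchy in dimension $d$ assigns distinct points $u_x\in\mathbb H^d\setminus\{O\}$ and apertures $\psi_x\in[0,\pi/2]$ to the nodes so that, for $x\ne y$,
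$$x\prec y\iff u_y\in\mathfrak S_{u_x}^{\psi_x}.$$
For an aperture function $\psi$, let $D_\psi(k,L)$ be the least $d$ in which every hierarchy of order dimension at most $k$ and depth at most $L$ has an exact embedding with the apertures given by $\psi$.

Exactness means that the containment criterion classifies every pair correctly. The same definition applies to the edge relation of a directed acyclic graph.

**Klein model** From now on, points are given in the Klein model, where $\|x\|=\tanh t$ and geodesics are straight lines. Norms and inner products are Euclidean.

**Lemma 2.2** (Membership as a threshold)**.** *Set $T_x:=\|x\|^2$ and $B_x:=4h^2/(1+4h^2)$, with $h$ as in (1). Then $0\le B_x\le T_x$, and a point $y\ne x$ belongs to $\mathfrak S_x^\psi$ if and only if*

$$T_y>T_x\quad\text{and}\quad\langle x,y\rangle\ \ge\ B_x+\sqrt{(T_x-B_x)(T_y-B_x)} .\tag{2}$$

The proof is given in Appendix A. When $B_x\equiv B$, condition (2) says that $\|x-y\|\le\sqrt{T_y-B}-\sqrt{T_x-B}$, which is containment of balls. Meyer's theorem therefore gives $D_\psi(k,L)=\infty$ for the $(\varepsilon,0)$ cones whenever $k\ge6$ and $L\ge5$.

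## 3 EMBEDDINGS FROM A NONZERO BUDGET

For an aperture function, $B_x=B(T_x)$ is a function of the squared norm, and the threshold in (2) is the kernel

$$\kappa(s,t):=B(s)+\sqrt{(s-B(s))(t-B(s))}\qquad(s\le t),\tag{3}$$

which we extend symmetrically. This kernel has rank at most 2 for the $(\varepsilon,0)$ cones. Any increase of $h$ changes this completely.

**Lemma 3.1** (Positive definite thresholds)**.** *For any relaxed cones and any $L$, there are $t_1<\dots<t_L$ such that the matrix $\Gamma=(\kappa(t_i,t_j))_{i,j}$ is positive definite.*

The proof is given in Appendix B and needs no differentiability of the aperture. Geometrically, there are $L$ linearly independent points, each on the boundary of the cones of all earlier points. We place one level of the hierarchy near each of these points, and small displacements then decide all relations between levels.

**Theorem 3.2** (Upper bound)**.** *Let a finite directed acyclic graph have at most $L\ge2$ nodes on each directed path. Suppose that there are vectors $a_x,b_x\in\mathbb R^\rho$, $\rho\ge2$, such that for $x\neq y$ the number $\langle a_x,b_y\rangle$ is positive if $(x,y)$ is an edge and negative otherwise. Then any relaxed cones embed the graph exactly in dimension $L+\rho(L-1)$.*

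**Corollary 3.3** (Dimension independent of size)**.** *For any relaxed cones, $k\ge1$, and $L\ge2$,*
$$D_\psi(k,L)\le(k+2)L-k-1 .$$
*Moreover, if every node of a hierarchy has at most $\Delta\ge1$ ancestors, these cones embed it exactly in dimension $2\Delta^2+2\Delta+1$.*

Both proofs are given in Appendix C.

## 4 THE COST OF DEPTH

The construction of §3 spends a new block of coordinates on each level. It is natural to hope that a better construction, or a better aperture, reuses one block for all levels. The following hierarchies show that this is impossible, although every two of their levels are related in the same way.

**Definition 4.1** (Layered grid)**.** The hierarchy $\mathcal P(k,L,m)$ has node set $[L]\times[m]^{k-1}$, and
$$(i,x)\prec(j,y)\iff i<j\ \text{ and }\ x_l\le y_l\ \text{ for all }l .$$

Its depth is $L$. The map $(i,x)\mapsto\big(x,\ kmi-\sum_lx_l\big)$ shows that its order dimension is at most $k$.

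**Theorem 4.2** (Lower bound for arbitrary apertures)**.** *Let $k\ge8$ and $L\ge2$. For all sufficiently large $m$, every exact embedding of $\mathcal P(k,L,m)$, with any choice of an aperture at each node, has dimension*
$$d\ \ge\ \big(\lfloor k/2\rfloor-3\big)L .$$

The proof is given in Appendices D and E, and we outline it here. On a suitable subgrid, the points of level $i$ take the form

$$u_i(x)=(\text{terms depending only on norm and aperture})+\sum_pf_{i,p}(x)\,e_{i,p},$$

where the $e_{i,p}$ are orthonormal and $|f_{i,1}|\gg|f_{i,2}|\gg\cdots$. The test (2) between levels $i$ and $j$ becomes a sum of products, and its largest term decides its sign. A relation can fail because of any single coordinate, and each such failure needs its own largest term. Norms and apertures account for only a bounded number of these terms.

If $e_{i,p}$ and $e_{j,p'}$ are not nearly orthogonal, their term hides all terms with later indices on both sides. For small $p$ and $p'$, too few terms then remain. Hence the leading $\lfloor k/2\rfloor-3$ directions of all levels are nearly orthogonal to each other.

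Combining Corollary 3.3 with Theorem 4.2 answers our question.

**Corollary 4.3** (Dimension of relaxed cones)**.** *For any relaxed cones, $k\ge8$, and $L\ge2$,*
$$\big(\lfloor k/2\rfloor-3\big)L\ \le\ D_\psi(k,L)\ \le\ (k+2)L .$$

**Discussion** The ratio of the two bounds is at most 11 and tends to 2 as $k$ grows. Neither bound involves $K$, $q$, the capacity, or the size of the budget. Thus every $(0,\delta_q)$ aperture is optimal up to a constant factor, even when compared with apertures learned separately for each node.

The lower bound holds for every negative curvature, because rescaling the metric leaves the cones unchanged. It also holds for Euclidean entailment cones, which after scaling are the cones of the Klein model (Appendix A). It concerns one cone per node and does not apply to products of several spaces.

## 5 CONCLUSION

Any nonzero budget makes entailment cones able to represent every finite hierarchy. Their worst-case dimension is then proportional to depth times order dimension, and no aperture removes the factor of depth.

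These are statements about exact representation. The embeddings of §3 may have very small margins, and the size $m$ in Theorem 4.2 comes from Ramsey theory. The results therefore do not predict F1 scores on a particular dataset. The leading constant, the growth in $L$ for $3\le k\le7$, and lower bounds for hierarchies of moderate size remain open.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments, and all proofs are in Appendices A to E. They rely on the product Ramsey theorem and on two basic facts about semialgebraic sets, each stated where it is used.

## A Proof of Lemma 2.2

*Proof.* In the Klein model, a hyperbolic unit vector at $x$ has Euclidean length $\cosh^{-2}t$ if it is radial and $\cosh^{-1}t$ if it is tangential, where the exponents denote powers. Hence $\mathfrak S_x^\psi$ is the part inside the unit ball of a Euclidean circular cone. Its half-angle $\psi'$ satisfies $\tan\psi'=\cosh t\tan\psi$, with $\psi'=\pi/2$ when $\psi=\pi/2$. This gives

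$$T_x\sin^2\psi'=\frac{\sinh^2t\,\sin^2\psi}{1+\sinh^2t\,\sin^2\psi}=B_x .$$

Set $A:=\sqrt{T_x-B_x}=\|x\|\cos\psi'$ and $\ell:=\|y-x\|>0$. Membership means $\langle x,y-x\rangle\ge A\ell$. Since $2\langle x,y-x\rangle=T_y-T_x-\ell^2$, this is equivalent to $T_y-B_x\ge(\ell+A)^2$, that is, to
$$T_y>T_x\quad\text{and}\quad\ell\le\sqrt{T_y-B_x}-A .$$
Squaring the last inequality gives (2). □

## B Proof of Lemma 3.1

*Proof.* Since $B$ increases strictly with $h$, there are $T_1<T_2$ with $B(T_1)<B(T_2)$. If $B(T)=T$ on some subinterval, then $\kappa(s,t)=\min(s,t)$ there. This kernel is positive definite, and we are done.

Otherwise the set where $B(T)<T$ is dense, so after moving $T_1$ slightly we have $B(T_1)<T_1$. If $B(T)=T$ somewhere in $(T_1,T_2]$, replace $T_2$ by a point slightly below the first such $T$. We may thus assume that $B(T)<T$ on $[T_1,T_2]$ and that $B(T_1)<B(T_2)$ still holds.

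Choose $c>0$ with $B(T_2)-cT_2>B(T_1)-cT_1$, and let $t_*$ maximize $B(T)-cT$ on $[T_1,T_2]$. Then $t_*>T_1$, and $B_*:=B(t_*)$ satisfies

$$B_*-B(s)\ge c\,(t_*-s)\qquad(T_1\le s\le t_*).\tag{4}$$

In particular, $0<B_*<t_*$. On the vector space with basis symbols $x_s$ ($T_1\le s\le t_*$) and $v$, define a symmetric bilinear form by

$$[x_s,x_t]=\kappa(s,t),\qquad[x_s,v]=\frac12\sqrt{\frac{s-B(s)}{t_*-B(s)}},\qquad[v,v]=\frac1{4(t_*-B_*)} .$$

For $s<t_*$, the number $[x_s,v]$ is the derivative of $\kappa(s,\cdot)$ at $t_*$.

By induction on $j$, we construct $t_1<\dots<t_j<t_*$ such that the form is positive definite on $V_j:=\operatorname{span}(x_{t_1},\dots,x_{t_j},x_{t_*},v)$. For $j=0$, the diagonal entries are positive and the determinant is $B_*/(4(t_*-B_*))>0$.

For the inductive step, let $s=t_*-\eta$ with $\eta\downarrow0$, and set
$$\alpha:=\sqrt{s-B(s)},\qquad\beta:=\sqrt{t_*-B(s)},\qquad u:=\frac{x_{t_*}-x_s}{\eta}.$$
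Both $\alpha$ and $\beta$ tend to $\sqrt{t_*-B_*}>0$, and $\beta^2-\alpha^2=\eta$. Direct substitution gives

$$[u,u]=\frac1{(\alpha+\beta)^2},\qquad[u,v]=\frac1{2\beta(\alpha+\beta)},\qquad[u,x_{t_*}]=\frac\beta{\alpha+\beta}.$$

Set
$$\omega:=[v,v]-\frac1{4\beta^2}=\frac{B_*-B(s)}{4\beta^2(t_*-B_*)} .$$
Continuity gives $\omega\to0$, and (4) gives $\omega\ge c\eta/4$. The vector $w:=v-u$ satisfies

$$[w,w]=\omega+\Big(\frac1{2\beta}-\frac1{\alpha+\beta}\Big)^2\ge\omega,\qquad[w,v]=\omega+O(\eta),\qquad[w,x_{t_*}]=O(\eta).$$

Also $[w,x_{t_i}]=O(\eta)$ by Taylor's theorem, because $\kappa(t_i,\cdot)$ is smooth near $t_*$. Thus all products of $w$ with the fixed basis of $V_j$ are $O(\omega)$. The Schur complement of $V_j$ is therefore at least $\omega-O(\omega^2)$, which is positive for small $\eta$. Taking $t_{j+1}=s$ completes the induction, since $V_{j+1}=V_j+\mathbb Rw$. □

## C Proofs of Theorem 3.2 and Corollary 3.3

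*Proof of Theorem 3.2.* Define the level of $x$ as the largest number of nodes on a directed path ending at $x$. Every edge goes from a lower to a higher level. After a small perturbation and normalization, the $a_x$ are distinct unit vectors, and so are the $b_x$.

For $x$ of level $i$, define $w_x\in(\mathbb R^\rho)^{L-1}$ by

$$w_x:=(\underbrace{\lambda b_x,\dots,\lambda b_x}_{i-1},\ a_x,\ 0,\dots,0),$$

where the block $a_x$ is absent if $i=L$. The number $\omega_i:=\|w_x\|^2$ depends only on the level. If $y$ has level $j>i$, then

$$\langle w_x,w_y\rangle=\lambda\langle a_x,b_y\rangle+(i-1)\lambda^2\langle b_x,b_y\rangle .$$

Fix $\lambda>0$ so small that this always has the sign of $\langle a_x,b_y\rangle$.

Take $\Gamma$ from Lemma 3.1. For small $\mu>0$, the matrix $\Gamma-\mu^2\operatorname{diag}(\omega_i)$ is positive definite, so it is the Gram matrix of some $c_1,\dots,c_L\in\mathbb R^L$. Set $u_x:=(c_i,\mu w_x)$. These points are distinct, $\|u_x\|^2=t_i$, and for levels $i<j$,
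$$\langle u_x,u_y\rangle=\kappa(t_i,t_j)+\mu^2\langle w_x,w_y\rangle .$$
By Lemma 2.2, such a pair is predicted exactly when it is an edge. Pairs with $i\ge j$ are not edges, and they fail the first condition of (2). □

*Proof of Corollary 3.3.* Realize the hierarchy in $\mathbb Z^k$. The standard expression
$$k+\tfrac12-\sum_{l=1}^k(k+1)^{x_l}(k+1)^{-y_l}$$
is positive if $x\le y$ coordinatewise and negative otherwise. Hence Theorem 3.2 applies with $\rho=k+1$.

For the second claim, we use the polynomial construction of Alon et al. (1985). Label the nodes by distinct integers. The polynomial $\frac12-\prod_{z\prec y}(x-z)^2$ in $x$ has degree at most $2\Delta$. It is positive at the ancestors of $y$ and negative at all other nodes. Hence Theorem 3.2 applies with $\rho=2\Delta+1$ and $L=\Delta+1$. □

## D Functions on Large Grids

Fix $n$, and consider a sequence of grids $G_m=I_{m,1}\times\dots\times I_{m,n}\subset\mathbb Z^n$ with $\min_l|I_{m,l}|\to\infty$. A **function** is a sequence of maps $G_m\to\mathbb R$. A **constant** is a sequence of real numbers, which need not be bounded. To **refine** is to pass to a subsequence and to subgrids whose sides still tend to infinity. Limits and the symbols $\sim$, $o$, and $O$ refer to $m\to\infty$ and are uniform over the points concerned, so they survive refinement.

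A pair $(x,y)$ has **type** $\sigma\in\{+,-\}^n$ if $y_l-x_l$ has sign $\sigma_l$ for every $l$. We write $x<y$ for the type $\sigma^0:=(+,\dots,+)$, and call $z_1<\dots<z_t$ a **$t$-chain**.

The product Ramsey theorem (Graham et al., 1990, §5.1) states the following. Given $n,t,c,s$, if the sets $I_l$ are large enough, then for every $c$-coloring of $\prod_{l=1}^n\binom{I_l}t$ there are $s$-element subsets $J_l\subseteq I_l$ such that $\prod_l\binom{J_l}t$ is monochromatic.

Points, pairs of a fixed type, and $t$-chains each correspond bijectively to such a product. Given a real quantity defined on them, color it by increasingly fine finite partitions of $[-\infty,\infty]$ and take a subsequence. After this refinement, *the quantity has a fixed sign ($+$, $-$, or $0$) and converges uniformly in $[-\infty,\infty]$*. We apply this to every quantity considered below, finitely many times in total. All statements are understood to hold after refinement.

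**Lemma D.1** (Flat and steep functions)**.** *Let $f$ be a nowhere zero function, and let $\lambda_\sigma\in[0,\infty]$ be the limit of $f(y)/f(x)$ on pairs of type $\sigma$. One of the following holds.*

- *(i) All $\lambda_\sigma$ equal 1. We call $f$ **flat**.*
- *(ii) There is a unique coordinate $l$ such that $\lambda_\sigma=\infty$ for one value of $\sigma_l$ and $\lambda_\sigma=0$ for the other. We call $f$ **steep along $l$**.*

*Proof.* Clearly $\lambda_{-\sigma}=1/\lambda_\sigma$. Suppose that $\sigma''_l\in\{\sigma_l,\sigma'_l\}$ for every $l$. Then there are $x,y,z$ such that $(x,y)$, $(y,z)$, and $(x,z)$ have types $\sigma$, $\sigma'$, and $\sigma''$. Hence $\lambda_{\sigma''}=\lambda_\sigma\lambda_{\sigma'}$, unless the product is $0\cdot\infty$.

If some $\lambda_\sigma$ lies in $(0,\infty)$, taking $\sigma'=-\sigma$ gives (i). Otherwise, $U:=\{\sigma:\lambda_\sigma=\infty\}$ has $2^{n-1}$ elements and is closed under mixing coordinates. It is therefore the product of its $n$ projections, and exactly one projection is a singleton. This is (ii). □

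We call a finite family of nowhere zero functions **separated** if the ratio of any two members is steep. A term of a sum is **dominant** if it is nonzero and its ratio to each other nonzero term tends to infinity in absolute value.

**Lemma D.2** (Dominant terms)**.** *Let $(f_a)$ and $(g_b)$ be separated families. The following hold for sums with constant coefficients, not all zero.*

- *(i) The sum $\sum_ac_af_a$ has a dominant term.*
- *(ii) The sum $\sum_{a,b}C_{ab}f_a(x)g_b(y)$ has a dominant term on each type.*
- *(iii) Suppose that different terms $(a,b)$ and $(a',b')$ are dominant on $\sigma$ and $\sigma'$. Then $a\ne a'$ and $b\ne b'$, and each of $f_a/f_{a'}$ and $g_b/g_{b'}$ is steep along a coordinate in which $\sigma$ and $\sigma'$ differ.*

*Proof.* In (i), if the ratio of two terms had a finite nonzero limit, then some $f_a/f_{a'}$ with $a\ne a'$ would be flat. Thus the nonzero terms are linearly ordered by domination.

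In (ii), write the ratio of two nonzero terms as $f(x)g(y)$, where each factor is constant or steep. Suppose that it has a finite nonzero limit on a type. Fixing $y$ and comparing two choices $x<x'$ shows that $f$ is not steep. The same argument applies to $g$, so the two terms coincide.

In (iii), the ratio $|f(x)g(y)|$ of the second term to the first tends to $0$ on $\sigma$ and to $\infty$ on $\sigma'$. Suppose that $f$ is constant, or is steep along a coordinate $l$ with $\sigma_l=\sigma_l'$. Fix $y$ in the middle of the grid. Choose $x$ and $x'$, different in every coordinate, so that $(x,y)$ has type $\sigma$ and $(x',y)$ has type $\sigma'$. In the steep case, we are free to choose the order of $x_l$ and $x'_l$. In either case we can therefore arrange $|f(x')|\le|f(x)|$, which contradicts the two limits. The argument for $g$ is symmetric. □

**Lemma D.3** (Extension of a separated family)**.** *Let $f_1,\dots,f_N$ be separated and let $g$ be any function. There are constants $c_a$ such that $\tilde g:=g-\sum_ac_af_a$ either vanishes or forms a separated family together with $f_1,\dots,f_N$.*

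*Proof.* The case $N=0$ is immediate. For $N\geq1$, order the family so that $f_b/f_a$ has $\lambda_{\sigma^0}=\infty$ whenever $a<b$. For an $N$-chain $Z=(z_1,\dots,z_N)$,

$$F(Z):=\det\big(f_a(z_t)\big)_{a,t}\ \sim\ \prod_{t=1}^Nf_t(z_t),\tag{5}$$

because undoing an inversion multiplies the absolute value of a permutation's term by a factor tending to infinity.

Let $E$ be the corresponding determinant of $f_1,\dots,f_N,g$ on $(N+1)$-chains. A chain $Z$ has gaps $0,\dots,N$, where gap $t$ consists of the points above its first $t$ members and below its other members. We write $Zx$ for the chain with $x$ inserted.

By (5), unique constants make $\tilde g$ vanish on a given $N$-chain $Z$. On each gap, $\tilde g(x)=\pm E(Zx)/F(Z)$, with a sign depending only on the gap. If $Z$ is evenly spaced, restricting to any one gap is a refinement. Hence we are done if $E=0$.

Otherwise $E$ has a fixed nonzero sign. Over all $N$-chains $Z$ and all $x<x'$ in gap $t$, let

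$$\mu_{t,a}:=\lim\frac{E(Zx')/f_a(x')}{E(Zx)/f_a(x)} .$$

If some $t$ has $\mu_{t,a}\ne1$ for all $a$, restrict to gap $t$ of an evenly spaced chain. No $\tilde g/f_a$ is then flat, and Lemma D.1 finishes the proof.

It remains to exclude the case in which every $t\in\{0,\dots,N\}$ has an index $a(t)\in[N]$ with $\mu_{t,a(t)}=1$. Let $t<N$, let $Y$ be an $(N-1)$-chain, and let $x<y<z$ lie in its gap $t$. The three-term Grassmann–Plücker identity gives
$$F(Yx)E(Yyz)-F(Yy)E(Yxz)+F(Yz)E(Yxy)=0 .$$
Divide by $F(Yy)E(Yxz)$, and use (5) and the definition of $a(\cdot)$. This yields

$$(1+o(1))\,\frac{f_{t+1}(x)\,f_{a(t)}(y)}{f_{t+1}(y)\,f_{a(t)}(x)}\ +\ (1+o(1))\,\frac{f_{t+1}(z)\,f_{a(t+1)}(y)}{f_{t+1}(y)\,f_{a(t+1)}(z)}\ =\ 1 .$$

Both summands are positive. If $a(t)\ge t+1$, the first tends to $1$ or $\infty$. The second must then tend to $0$, which requires $a(t+1)\ge t+2$. Starting from $a(0)\ge1$, we obtain $a(N)\ge N+1$, a contradiction. □

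By repeated use of Lemma D.3, a separated family extends to one whose span contains any given finite set of functions. The added members are linear combinations of the old members and the given functions.

## E Proof of Theorem 4.2

Set $n:=k-1$ and $\nu:=\lfloor k/2\rfloor-3$. It suffices to fix a dimension $d$ in which $\mathcal P(k,L,m)$ has an exact embedding for infinitely many $m$, and to show that $d\ge\nu L$. We use the language of Appendix D, starting from $G_m=[m]^n$. Let $u_i(x)$, $T_i(x)$, and $B_i(x)$ be the point of the node $(i,x)$ and its two parameters from Lemma 2.2.

**Radial functions** A function is **$i$-radial** if it has the form $\Theta(T_i(x),B_i(x),c)$, where $\Theta$ is a semialgebraic function independent of $m$ and $c$ is a finite tuple of constants. This class contains the constants and is closed under arithmetic operations and square roots.

**Lemma E.1.** *For each $i$, there are at most two coordinates along which some $i$-radial function is steep.*

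*Proof.* Suppose that $i$-radial functions $\theta_1,\theta_2,\theta_3$ are steep along three different coordinates. Semialgebraic sets are closed under projection, and semialgebraic maps do not increase dimension (Bochnak et al., 1998, Chapter 2). Hence the values of $(\theta_1,\theta_2,\theta_3)$ lie in a subset of $\mathbb R^3$ with empty interior. This subset is described by the signs of finitely many polynomials, whose number and degrees are bounded independently of $m$.

Since the interior is empty, the product of the nonzero polynomials among these vanishes on the subset. Thus $\theta_1,\theta_2,\theta_3$ satisfy a nontrivial polynomial relation of bounded degree with constant coefficients.

On the other hand, the ratio of two distinct monomials in the $\theta$'s has $\lambda_\sigma=\infty$ for some $\sigma$, since the three relevant signs can be chosen independently. The monomials are therefore separated, and the relation contradicts Lemma D.2(i). □

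Call $(i,l)$ *marked* if some $i$-radial function is steep along $l$. Marks persist under refinement, and there are finitely many possible marks. We may therefore refine until no further refinement creates a new mark.

For levels $i<j$, call a coordinate $l$ **free** if neither $(i,l)$ nor $(j,l)$ is marked. The **test types** are $\sigma^0$ and, for each free $l$, the type $\sigma^l$ whose only minus sign is in coordinate $l$. By Lemma E.1, there are at least $n-3=k-4$ test types.

A **radial kernel** is a finite sum of products of an $i$-radial function of $x$ and a $j$-radial function of $y$. By Lemma D.3, it can be expanded in separated families of radial functions. By Lemma D.2(iii), a nonzero such expansion has the same dominant term, and hence the same sign, on all test types.

**Removing the square root** The threshold in (2) need not be a finite sum of products. The next lemma replaces it by one.

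**Lemma E.2.** *For $i<j$, there is a radial kernel $R_{ij}$ such that $\langle u_i(x),u_j(y)\rangle-R_{ij}(x,y)$ is positive on $\sigma^0$ and negative on the other test types.*

*Proof.* The radial kernel $T_j(y)-T_i(x)$ is positive on $\sigma^0$ by (2), and therefore on all test types. In particular, $W:=T_j(y)-B_i(x)$ is positive there. Set $A:=\sqrt{T_i-B_i}$. By exactness and (2), for a sufficiently small positive constant $\gamma$,

$$\phi:=\langle u_i(x),u_j(y)\rangle-B_i(x)+\gamma-A(x)\sqrt W$$

is positive on $\sigma^0$ and negative on the other test types.

Apply Lemma D.3 with $f_1=1$ to $B_i$ and to $T_j$. This gives $W=c+\beta(x)+\tau(y)$, where $c$ is constant and each of the radial functions $\beta$ and $\tau$ is zero or steep. If $A$, $\beta$, or $\tau$ is zero, then $A\sqrt{|W|}$ is a radial kernel and we are done.

Otherwise, one of $\tau$, $\beta$, and $c$ is dominant in $W$ on all test types. In these three cases, respectively, we factor $W$ as

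$$(c+\tau)\Big(1+\beta\cdot\frac1{c+\tau}\Big),\qquad(c+\beta)\Big(1+\frac1{c+\beta}\cdot\tau\Big),\qquad\frac{(c+\beta)(c+\tau)}c\Big(1+\frac{-\beta}{c+\beta}\cdot\frac\tau{c+\tau}\Big).$$

In each case,
$$A\sqrt W=P(x)Q(y)\sqrt{1+\xi(x)\eta(y)},$$
where $P,Q$ are positive radial functions, $\xi,\eta$ are steep radial functions, and $\xi\eta\to0$ on all test types. Set $M:=d+1$ and

$$H:=\frac{\langle u_i,u_j\rangle-B_i+\gamma}{PQ},\qquad S:=\sum_{a=0}^M\binom{1/2}a(\xi\eta)^a .$$

Then $\phi/(PQ)=H-S+O(|\xi\eta|^{M+1})$. We claim that $(H-S)/|\xi\eta|^M$ has a nonzero, possibly infinite, limit on each test type. The claim implies that $H-S$ has the sign of $\phi$, so that $R_{ij}:=B_i-\gamma+PQS$ works.

Suppose instead that $H-S=o(|\xi\eta|^M)$ on some test type. The kernel $H$ is a sum of $d+1$ products. Extend the separated families $1,\xi,\dots,\xi^M$ and $1,\eta,\dots,\eta^M$ so that they span the factors of these products. Expanding the products gives a coefficient matrix of $H$ of rank at most $d+1$.

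Let $H_{ab}$ be the coefficient of $\xi^a\eta^b$. By Lemma D.2(ii), every term in the resulting expansion of $H-S$ is $o(|\xi\eta|^M)$. Hence, at a pair of this type,

$$H_{ab}\,\xi^a\eta^b=\mathbf 1_{a=b}\binom{1/2}a(\xi\eta)^a+o\big(|\xi\eta|^M\big)\qquad(0\le a,b\le M).$$

None of the binomial coefficients vanishes, so this matrix is strictly diagonally dominant for large $m$. Thus $(H_{ab})$ has rank $M+1=d+2$, a contradiction. □

**Orthonormal frames** Fix a level $i$. Choose a separated family $(s_{i,a})$ of $i$-radial functions that spans the level-$i$ factors of all the kernels $R_{ij}$ and $R_{ji}$. Extend it by functions $g_b$ to a separated family that also spans the coordinates of $u_i$. Then
$$u_i=\sum_as_{i,a}\,w_{i,a}+\sum_bg_b\,v_b$$
with constant vectors $w_{i,a}$ and $v_b$.

Discard the terms with $v_b=0$. By Lemma D.2(i), one of the remaining $|g_b|\,\|v_b\|$ dominates the others, say the one with $b=1$. Set
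$$e_{i,1}:=\frac{v_1}{\|v_1\|},\qquad f_{i,1}:=\sum_bg_b\langle v_b,e_{i,1}\rangle\ \sim\ g_1\|v_1\| .$$
Project all $v_b$ onto the orthogonal complement of $e_{i,1}$, and repeat. Since projection does not increase norms, we obtain

$$u_i=\sum_as_{i,a}\,w_{i,a}+\sum_pf_{i,p}\,e_{i,p},\qquad\frac{f_{i,p+1}}{f_{i,p}}\to0,\tag{6}$$

with constant orthonormal vectors $e_{i,p}$. The $f_{i,p}$ are asymptotic to constant multiples of distinct $g_b$. Hence the $s_{i,a}$ and the $f_{i,p}$ together form a separated family $\mathcal F_i$.

**Orthogonality of different levels** Fix $i<j$. Using (6), expand $\langle u_i(x),u_j(y)\rangle-R_{ij}(x,y)$ with rows indexed by $\mathcal F_i$ and columns indexed by $\mathcal F_j$. The coefficient of $f_{i,p}(x)f_{j,p'}(y)$ is exactly $\langle e_{i,p},e_{j,p'}\rangle$.

Consider the dominant terms on the test types. Every term has a fixed sign, so by Lemma E.2 the term dominant on $\sigma^l$ differs from the term dominant on $\sigma^0$. By Lemma D.2(iii), the ratio of their rows is steep along $l$. Different free coordinates therefore give different terms. Applying Lemma D.2(iii) once more, we find at least $k-4$ dominant terms, in pairwise different rows and pairwise different columns.

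At most one of these terms lies in a row $s_{i,a}$, since two such rows would have an $i$-radial ratio that is steep along a free coordinate. Likewise, at most one lies in a column $s_{j,a}$. In particular, both frames have at least $k-5\ge\nu$ vectors.

Let $p,p'\le\nu$, and suppose that $\langle e_{i,p},e_{j,p'}\rangle$ has a nonzero limit. All inner products of frame vectors have absolute value at most 1. By (6), the term $(p,p')$ therefore dominates every other term whose frame indices are at least $p$ and at least $p'$.

Each dominant term must then lie in a row $s_{i,a}$, in a column $s_{j,a}$, in one of the first $p-1$ frame rows, or in one of the first $p'-1$ frame columns, or else be the term $(p,p')$ itself. Counting these possibilities gives

$$k-4\ \le\ 2+(p-1)+(p'-1)+1\ \le\ 2\nu+1\ \le\ k-5,$$

which is impossible. Hence $\langle e_{i,p},e_{j,p'}\rangle\to0$ whenever $i\ne j$ and $p,p'\le\nu$.

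The Gram matrix of the $\nu L$ vectors $e_{i,p}\in\mathbb R^d$ with $i\in[L]$ and $p\le\nu$ thus tends to the identity. These vectors are linearly independent for large $m$, and so $d\ge\nu L$. □
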